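# A short convergence proof for the generalized shrinkage conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized shrinkage conjugate gradient method (`GSCG`) of Esmaeili, Shabani and Kimiaei minimizes the sum of a smooth convex function and a multiple of the $\ell_1$-norm. We give a short, self-contained proof of its convergence theorems under the original assumptions: a Lipschitz continuous gradient, a bounded level set, and the original ranges of the parameters. We first show that the two tests which activate the conjugate gradient direction can never hold together. We then derive a single one-step inequality containing a free parameter. One choice of this parameter gives an $\mathcal O(1/k)$ bound on the objective error, and hence global convergence. Another gives R-linear convergence under quadratic growth, and in particular under strong convexity. Both bounds have explicit constants and hold from the first iteration.

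**Keywords** $\ell_1$-Minimization · Shrinkage operator · Nonmonotone technique · Line search method · Global convergence · Convergence rate

**Mathematics Subject Classification** 65K05 · 90C25

## 1 Introduction

Many sparse recovery problems have the form

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\mu\|x\|_1, \tag{1}$$

where $f$ is convex and continuously differentiable and $\mu>0$. The standard example is *basis pursuit denoising* (BPDN), in which $f(x)=\frac12\|Ax-b\|^2$.

Esmaeili, Shabani and Kimiaei [5] proposed `GSCG` for (1). Assuming that $\nabla f$ is Lipschitz continuous and that the initial level set is bounded, they established three results, in which $F^*$ is the optimal value:

- $F(x_k)\to F^*$, and all accumulation points of the iterates are stationary [5, Theorem 1].
- $F(x_k)-F^*\le c/k$ for some $c$ and all large $k$ [5, Theorem 2].
- If $F(y)\ge F(x^*)+\xi\|y-x^*\|^2$ for some $x^*$, some $\xi>0$ and all $y$, then $F(x_k)-F^*\le\psi\varphi^k(F(x_0)-F^*)$ for some $\psi$, some $\varphi\in(0,1)$ and all large $k$ [5, Theorem 3].

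**Contribution** We prove all three results under the same assumptions, using no lemma of [5]. Two observations shorten the argument. First, the conjugate gradient (CG) direction is never selected, so only one kind of iteration has to be studied. Second, the line search places the new function value below a fixed convex combination of the recent maximum and the value predicted by the linearized model. Each rate then follows from one substitution and a short induction. The resulting bounds hold for every $k\ge1$, with $\psi=1$ in the linear case.

**Organization** Section 2 compares the argument with earlier ones and identifies the borrowed ideas. The method is recalled in Sect. 3. All proofs are in Sect. 4, and Sect. 5 concludes.

**Preliminaries** A point $x$ is *stationary* if the directional derivative satisfies $F'(x;d)\ge0$ for all $d$. Every minimizer of $F$ is stationary. If $f$ is convex and $\nabla f$ is $L$-Lipschitz, then the gradient inequality and the descent lemma give

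$$0\le f(x+d)-f(x)-\langle\nabla f(x),d\rangle\le\frac L2\|d\|^2\qquad\forall\,x,d\in\mathbb R^n. \tag{2}$$

The *shrinkage operator* is defined componentwise by $\mathcal S_\nu(z)_i:=\operatorname{sgn}(z_i)\max\{|z_i|-\nu,0\}$. The point $\mathcal S_\nu(z)$ is the minimizer of $y\mapsto\nu\|y\|_1+\frac12\|y-z\|^2$.

**Notation** The Euclidean norm is $\|\cdot\|$. We abbreviate $F_k:=F(x_k)$, $\nabla f_k:=\nabla f(x_k)$ and $E_k:=F_k-F^*$. The set of minimizers of $F$ is $X^*$.

## 2 Related analyses

Convergence proofs for line searches based on the maximum of recent function values go back to Grippo, Lampariello and Lucidi [7]. The following ones are the most relevant here.

(i) Hager, Phan and Zhang [8] proved sublinear and R-linear rates for `SpaRSA` [13], which backtracks on the shrinkage step-size. This is the closest earlier work, and the simplest proof of such rates that we know. Their sublinear estimate first takes convergence of the function values from [13], and then follows the maxima over blocks of iterations. Their linear estimate is a second argument, with two cases according to the step length and a further split in the second case.

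(ii) Huang and Liu [9] obtained both rates for a method that searches along the proximal direction. The analysis in [5] follows [8, 9]. Before reaching the rates, it proves $d_k\to0$ by an induction through the memory window in the manner of [7], and then proves stationarity of accumulation points.

(iii) Azmi and Bernreuther [2] treat nonmonotone forward–backward splitting in Hilbert spaces. They use quasi-Fejér sequences in the convex case and obtain R-linear convergence under quadratic growth. Liu, Mordukhovich and Shen [10] study general nonconvex schemes, again with an induction through the memory window.

The proof below needs no preliminary convergence result, no subsequences or blocks, no monotonicity of the recent maxima, and no cases according to the step length. Global convergence is a consequence of the rate.

Several ingredients are known. The backtracking estimate is the usual one; see Tseng and Yun [12]. Testing the model on the segment from the iterate to a minimizer is an idea of Nesterov [11]. It also appears in [8], as does the passage to reciprocals of the errors. The second part of the proof of Lemma 3 is a variant of the elimination of the step length in the sublinear estimate of [8]. The induction in Theorem 2 is the standard one for delayed contractions; see [6, Lemma 3.1]. What we add is Lemma 1 and the derivation of all three results from inequality (11).

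## 3 Review of `GSCG`

The method starts from $x_0\in\mathbb R^n$ and sets $x_{k+1}:=x_k+\alpha_kd_k$. Its parameters are $\tau_0,s>0$, safeguards $0<\tau_{\min}<\tau_{\max}<\infty$, numbers $\varrho,\sigma,\omega,\lambda,\upsilon\in(0,1)$, weights $0\le\eta_{\min}\le\eta_{\max}\le1$, and a positive integer $N$. We omit the stopping test; if one is used, the estimates apply to the iterates produced.

### 3.1 Search direction

For $d\in\mathbb R^n$ and $\tau>0$, let

$$\Delta_k(d):=\langle\nabla f_k,d\rangle+\mu\big(\|x_k+d\|_1-\|x_k\|_1\big),\qquad q_k(d;\tau):=\Delta_k(d)+\frac{\|d\|^2}{2\tau}.$$

Completing the square shows that the *shrinkage direction* minimizes this model:

$$d_k^s(\tau):=\mathcal S_{\mu\tau}(x_k-\tau\nabla f_k)-x_k=\arg\min_d\,q_k(d;\tau). \tag{3}$$

The first direction is $d_0:=d_0^s(\tau_0)$. For $k\ge1$, the method computes a safeguarded Barzilai–Borwein step-size [3], denoted by $\tau_k^{\rm sbb}$. We use only that $\tau_k^{\rm sbb}\in[\tau_{\min},\tau_{\max}]$. With $\beta_k:=(k+1)^{-\lambda}$, the candidate CG direction is

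$$p_k:=d_k^s(\tau_k^{\rm sbb})+\beta_kd_{k-1}.$$

It is subjected to the tests called `dCon` and `nCon` in [5], respectively

$$\langle\nabla f_k,d_{k-1}\rangle+\mu\|d_{k-1}\|_1<0\qquad\text{and}\qquad\|p_k\|\le\|d_k^s(\tau_k^{\rm sbb})\|. \tag{4}$$

If both hold, then $\tau_k:=\tau_k^{\rm sbb}$ and $d_k:=p_k$. Otherwise, with $\gamma_k:=(k+1)^{-\upsilon}$,

$$\tau_k:=\tau_k^{\rm sbb}+\omega\gamma_k\tau_{k-1},\qquad d_k:=d_k^s(\tau_k). \tag{5}$$

In either case we write $\Delta_k:=\Delta_k(d_k)$.

### 3.2 Acceptance criterion

The method chooses $\eta_k\in[\eta_{\min},\eta_{\max}]$ and a memory length $m(k)$. The updating rules for $m(k)$ in [5] imply $0\le m(k)\le\min\{k,N\}$, which is all we require. Let $l(k)$ be an index at which $F_j$ is largest over $k-m(k)\le j\le k$. Thus

$$\max\{0,k-N\}\le l(k)\le k\qquad\text{and}\qquad F_k\le F_{l(k)}. \tag{6}$$

The step-size $\alpha_k$ is the largest $\alpha\in\{s,\varrho s,\varrho^2s,\dots\}$ satisfying

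$$F(x_k+\alpha d_k)\le R_k+\sigma\alpha\Delta_k,\qquad R_k:=\eta_kF_{l(k)}+(1-\eta_k)F_k. \tag{7}$$

This reference value is due to Amini et al. [1]. By (6), $F_k\le R_k\le F_{l(k)}$.

## 4 Convergence analysis

Throughout this section, $\{x_k\}_{k\ge0}$ is generated by `GSCG` for problem (1), and the following conditions hold.

(H1) The level set $L(x_0):=\{x\mid F(x)\le F_0\}$ is bounded.

(H2) $\nabla f$ is Lipschitz continuous with constant $L>0$.

(P) Either $\eta_{\max}<1$, or $\alpha_k\le1$ for all $k$ (as happens when $s\le1$).

Assumptions (H1) and (H2) are those of [5]. Condition (P) is no additional restriction. Algorithm 1 of [5] requires $\eta_{\max}<1$ and permits any $s>0$, while the text of [5, Sect. 4] permits $\eta_{\max}=1$ and takes $\alpha_k\in(0,1]$. Both settings satisfy (P).

By (H1) and continuity of $F$, the set $X^*$ is nonempty, compact and contained in $L(x_0)$. Put

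$$\underline\tau:=\min\{\tau_0,\tau_{\min}\},\qquad\overline\tau:=\max\Big\{\tau_0,\frac{\tau_{\max}}{1-\omega}\Big\}.$$

The first lemma removes the CG branch.

**Lemma 1** *The two inequalities in (4) never hold together. Hence $d_k$ minimizes $q_k(\cdot\,;\tau_k)$ for every $k\ge0$.*

*Proof* Suppose that both hold, and write $\tau:=\tau_k^{\rm sbb}$ and $u:=d_k^s(\tau)$. Since $p_k=u+\beta_kd_{k-1}$ with $\beta_k>0$, the triangle inequality gives

$$q_k(p_k;\tau)-q_k(u;\tau)\le\beta_k\big(\langle\nabla f_k,d_{k-1}\rangle+\mu\|d_{k-1}\|_1\big)+\frac{\|p_k\|^2-\|u\|^2}{2\tau}<0.$$

This contradicts (3). □

The next lemma contains everything we need to know about the direction.

**Lemma 2** *For all $k\ge0$ and $y\in\mathbb R^n$,*

$$\|d_k\|^2\le-2\overline\tau\Delta_k, \tag{8}$$

$$F_k+\Delta_k\le F(y)+\frac{\|y-x_k\|^2}{2\underline\tau}. \tag{9}$$

*In particular, $\Delta_k\le0$.*

*Proof* By (5), $\tau_{\min}\le\tau_k\le(1-\omega)\overline\tau+\omega\tau_{k-1}$ for $k\ge1$. Induction gives $\underline\tau\le\tau_k\le\overline\tau$ for all $k$. Now (8) follows from $q_k(d_k;\tau_k)\le q_k(0;\tau_k)=0$. Moreover, $\Delta_k\le q_k(d_k;\tau_k)\le q_k(y-x_k;\tau_k)$, and the left inequality in (2) gives $F_k+\Delta_k(y-x_k)\le F(y)$. These inequalities prove (9). □

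We now turn to the line search. Define

$$K:=L\overline\tau,\qquad\delta:=\sigma\min\Big\{s,\ \varrho,\ \frac{\varrho(1-\sigma)}K\Big\},\qquad
a:=\begin{cases}\min\{\delta,\,1-\eta_{\max}\}&\text{if }\eta_{\max}<1,\\[1mm] \delta/(1+\delta+K)&\text{if }\eta_{\max}=1.\end{cases}$$

Note that $a\in(0,1)$.

**Lemma 3** *The line search terminates, and for all $k\ge0$,*

$$F_{k+1}\le(1-a)F_{l(k)}+a\,(F_k+\Delta_k).$$

*Proof* For $\alpha\in(0,1]$, the right inequality in (2), convexity of $\|\cdot\|_1$ and (8) give

$$F(x_k+\alpha d_k)\le F_k+\alpha\Delta_k+\frac{L\alpha^2}2\|d_k\|^2\le F_k+\alpha(1-K\alpha)\Delta_k. \tag{10}$$

Since $F_k\le R_k$ and $\Delta_k\le0$, the test (7) accepts every positive $\alpha\le\min\{1,(1-\sigma)/K\}$. So the search terminates, and either $\alpha_k=s$ or the rejected trial $\alpha_k/\varrho$ exceeds this threshold. Therefore $\sigma\alpha_k\ge\delta$, and

$$F_{k+1}\le R_k+\delta\Delta_k.$$

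If $\eta_{\max}<1$, the claim follows at once. Indeed, $\eta_k\le1-a$ gives $R_k\le(1-a)F_{l(k)}+aF_k$, and $\delta\Delta_k\le a\Delta_k$.

If $\eta_{\max}=1$, then $\alpha_k\le1$ by (P), so (10) applies with $\alpha=\alpha_k$. We thus have both

$$F_{k+1}\le F_{l(k)}+\delta\Delta_k\qquad\text{and}\qquad F_{k+1}\le F_k-K\Delta_k.$$

Add these with weights $1-a$ and $a$, and use $(1-a)\delta-aK=a$. □

Combining the last two lemmas gives the inequality on which the rest of the analysis is based.

**Lemma 4** *For all $k\ge0$, $x^*\in X^*$ and $\theta\in[0,1]$,*

$$E_{k+1}\le(1-a\theta)E_{l(k)}+\frac{a\theta^2}{2\underline\tau}\|x_k-x^*\|^2. \tag{11}$$

*Moreover, $x_k\in L(x_0)$ for all $k\ge0$.*

*Proof* Take $y:=(1-\theta)x_k+\theta x^*$ in (9). Convexity of $F$ and $E_k\le E_{l(k)}$ give

$$E_k+\Delta_k\le(1-\theta)E_{l(k)}+\frac{\theta^2}{2\underline\tau}\|x_k-x^*\|^2.$$

Substituting this into Lemma 3 proves (11). With $\theta=0$ we get $E_{k+1}\le E_{l(k)}$, so $E_k\le E_0$ by induction. □

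### 4.1 Convergence rate for convex case

Here $\theta$ is taken proportional to $E_{l(k)}$. Let $D$ be the diameter of $L(x_0)$, and fix a positive number $C\ge\max\{E_0,D^2/\underline\tau\}$.

**Theorem 1** *Under (H1), (H2) and (P),*

$$F_k-F^*\le\frac{2C(N+1)}{a\,k}\qquad\forall\,k\ge1.$$

*Consequently $F_k\to F^*$, and every accumulation point of the bounded sequence $\{x_k\}_{k\ge0}$ is a minimizer, hence a stationary point, of (1).*

*Proof* Put $\kappa:=a/(2C)$. By Lemma 4, $\theta:=E_{l(k)}/C$ lies in $[0,1]$ and $\|x_k-x^*\|^2\le\underline\tau C$. With this $\theta$, (11) gives

$$E_{k+1}\le E_{l(k)}-\kappa E_{l(k)}^2\le\frac{E_{l(k)}}{1+\kappa E_{l(k)}}.$$

We prove $\kappa kE_k\le N+1$ by strong induction on $k$. This is clear for $k=0$. In the inductive step we may assume $E_{k+1}>0$, so that $E_{l(k)}>0$ as well. The hypothesis at the index $l(k)\ge k-N$ yields

$$\frac1{E_{k+1}}\ge\frac1{E_{l(k)}}+\kappa\ge\frac{\kappa\,l(k)}{N+1}+\kappa\ge\frac{\kappa\,(k+1)}{N+1}.$$

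This proves the bound. The remaining assertions follow from $x_k\in L(x_0)$ and continuity of $F$. □

Theorem 1 contains Theorems 1 and 2 of [5].

### 4.2 Convergence rate for strongly convex case

Here $\theta$ is taken constant. We assume that, for some $\xi>0$,

$$F(x)-F^*\ge\xi\operatorname{dist}(x,X^*)^2\qquad\forall\,x\in L(x_0). \tag{12}$$

The hypothesis of [5, Theorem 3], recalled in Sect. 1, forces $X^*=\{x^*\}$ and implies (12). In particular, (12) holds when $f$ is strongly convex.

**Theorem 2** *Under (H1), (H2), (P) and (12),*

$$F_k-F^*\le\varphi^k(F_0-F^*)\qquad\forall\,k\ge0,$$

*where $\varphi:=\big(1-\frac a2\min\{1,\xi\underline\tau\}\big)^{1/(N+1)}\in(0,1)$.*

*Proof* In (11), take $\theta:=\min\{1,\xi\underline\tau\}$ and let $x^*$ be a point of $X^*$ nearest to $x_k$. By (12), $\theta\|x_k-x^*\|^2\le\underline\tau E_k\le\underline\tau E_{l(k)}$. Hence

$$E_{k+1}\le\Big(1-\frac{a\theta}2\Big)E_{l(k)}=\varphi^{N+1}E_{l(k)}.$$

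The claim is trivial for $k=0$. If it holds up to $k$, then $E_{k+1}\le\varphi^{N+1+l(k)}E_0\le\varphi^{k+1}E_0$ by (6). □

This is [5, Theorem 3] with $\psi=1$, and the proof of all three results is complete.

*Remark 1* Condition (12) does not require a unique minimizer. For BPDN, Bolte et al. [4, Lemma 10] show that for each $r>\|b\|^2/(2\mu)$ there is $\xi>0$ with $F(x)-F^*\ge\xi\operatorname{dist}(x,X^*)^2$ whenever $\|x\|_1\le r$. Since $\|x\|_1\le F_0/\mu$ on $L(x_0)$, Theorem 2 applies to BPDN for every matrix $A$, provided that (P) holds. This result of [4] is used nowhere else.

*Remark 2* By Lemma 1, `GSCG` as specified in [5] is a nonmonotone proximal gradient method with the step-size (5). This concerns the printed algorithm in exact arithmetic. We make no claim about its implementation or the experiments in [5].

## 5 Conclusion

Under the assumptions of [5], the global convergence of `GSCG`, its sublinear rate, and its R-linear rate under quadratic growth all follow from inequality (11). The method enters the proof only through three facts: its direction minimizes the shrinkage model, its shrinkage step-sizes stay in a compact subinterval of $(0,\infty)$, and its line search (7) has bounded memory. Under (H1), (H2) and (P), the same proof therefore covers any other rule for choosing $\tau_k\in[\underline\tau,\overline\tau]$.
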